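# ZEROS OF ACCRETIVE OPERATORS UNDER THE RANGE CONDITION ALONE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $A$ be an accretive operator in a Banach space $E$ satisfying the range condition, with no convexity assumed of its domain. If $E$ is uniformly convex or uniformly smooth and the resolvents of $A$ are bounded at one point, we prove that $A$ has a zero and that a proximal point scheme with restarts converges strongly to a zero. The existence theorem also holds when the characteristic of convexity of $E$ is less than $1$, and it can fail when this characteristic equals $1$. In $L^p$, $1<p<\infty$, bounded resolvents converge strongly. On the other hand, the classical theorems on strong convergence of resolvents and weak convergence of the proximal point algorithm fail without convexity, for certain uniformly convex and uniformly smooth norms arbitrarily close to a Hilbert norm.

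2020 *Mathematics Subject Classification.* Primary 47H06, 47J25; Secondary 46B20.

*Key words and phrases.* Accretive operator, range condition, nonconvex domain, resolvent, proximal point algorithm.

## 1. INTRODUCTION

Let $A\subset E\times E$ be an accretive operator in a real Banach space $E$, with resolvents $J_r=(I+rA)^{-1}$. The *range condition*
$$\overline{D(A)}\subset\bigcap_{r>0}R(I+rA)\tag{1.1}$$
makes $A$ generate a semigroup, by the theorem of Crandall and Liggett [7]. It is also all that is needed to define, for $x\in\overline{D(A)}$, the curve $r\mapsto J_rx$ and the proximal point algorithm
$$x_0=x,\qquad x_{n+1}=J_{r_n}x_n .\tag{1.2}$$

Kamimura and Takahashi [9] proposed to approximate zeros of such operators by the schemes
$$x_{n+1}=\alpha_nx+(1-\alpha_n)J_{r_n}x_n\qquad\text{and}\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n .$$
Their theorems need more than (1.1), namely a closed *convex* set $C$ with
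$$\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA).\tag{1.3}$$
Convexity likewise underlies the weak convergence theorem of Reich [15], the strong convergence theorems for $J_rx$ of Reich [16] and Takahashi and Ueda [19], and later refinements such as [1, 17]. Under (1.3), the existence of zeros reduces to the fixed point property for nonexpansive mappings, which the recent preprint [13] establishes in all reflexive spaces.

In a Hilbert space the gap between (1.1) and (1.3) is harmless, since $A$ has an m-accretive extension. In other spaces such extensions need not exist [14]. The closest result for nonconvex sets known to us is due to Smarzewski [18]. It gives fixed points of firmly nonexpansive mappings on finite unions of bounded closed convex sets in uniformly convex spaces.

In this paper we study what can be proved from (1.1) alone. Suppose that $\{J_rx\}_{r>0}$ is bounded, which is necessary for a zero to exist.

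- If $E$ is uniformly convex or uniformly smooth, then $A$ has a zero, and a version of (1.2) with restarts converges strongly to a zero (Section 3).
- A zero also exists if the characteristic of convexity of $E$ is less than $1$. This bound is sharp (Section 4).
- If $E$ is uniformly smooth and stable, for example $E=L^p$ with $1<p<\infty$, then $J_rx$ converges strongly to a zero (Section 5).
- In general uniformly convex and uniformly smooth spaces, $J_rx$ need not converge strongly, and no prescribed sequence $\{r_n\}$ with $\sum r_n=\infty$ makes (1.2) always converge weakly (Section 6).

In particular, convexity cannot be deleted from Theorems 2 and 7 of [9].

## 2. PRELIMINARIES

Let $\delta$ be the modulus of convexity of $E$. If $\|x\|,\|y\|\le b$ and $\|x-y\|\ge\varepsilon$, then
$$\|(x+y)/2\|\le b\,(1-\delta(\varepsilon/b)).\tag{2.1}$$
The *characteristic of convexity* is $\varepsilon_0(E)=\sup\{\varepsilon:\delta(\varepsilon)=0\}$, so uniform convexity means $\varepsilon_0(E)=0$.

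The space $E$ is *uniformly smooth* if $\|x+h\|+\|x-h\|\le2+o(\|h\|)$ uniformly for $\|x\|=1$. This is equivalent to uniform convexity of $E^*$, and it passes to ultrapowers. It implies *normal structure* [20]: every bounded closed convex set $F$ of positive diameter contains a point $w$ with $\sup_{v\in F}\|w-v\|<\operatorname{diam}F$.

An operator $A$ is *accretive* if $\|u-u'\|\le\|u-u'+r(\xi-\xi')\|$ for all $[u,\xi],[u',\xi']\in A$ and $r>0$. In a smooth space with duality mapping $J$, this means $\langle\xi-\xi',J(u-u')\rangle\ge0$. Comparing $[J_ry,(y-J_ry)/r]$ with $[u,\xi]\in A$, we get
$$\|J_ry-u\|\le\|\lambda y+(1-\lambda)J_ry-u\|+\lambda r\|\xi\|,\qquad 0\le\lambda\le1.\tag{2.2}$$
The convex combination here need not lie in $\overline{D(A)}$.

Let $A$ satisfy (1.1) and put $D=\overline{D(A)}$. Each $J_r$ is a nonexpansive mapping of $D$ into itself, with fixed point set $A^{-1}0$. A *descendant* of $y\in D$ is a point $J_{s_n}\cdots J_{s_1}y$ with $n\ge0$. Define
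$$m(y)=\inf\Big\{\limsup_{n\to\infty}\|y-u_n\| : [u_n,\xi_n]\in A,\ \xi_n\to0\Big\}\in[0,\infty].$$
Clearly $m(y)\le m(y')+\|y-y'\|$.

**Lemma 1.** *Let $y\in D$. The set of descendants of $y$ has diameter at most $2m(y)$, and*
$$m(y)\le\liminf_{r\to\infty}\|y-J_ry\|.$$
*Hence $m(y)<\infty$ if and only if $\{J_ry\}_{r>0}$ is bounded, and $m(y)=0$ if and only if $0\in Ay$.*

*Proof.* Let $[u_n,\xi_n]\in A$ and $\xi_n\to0$. By (2.2) with $\lambda=1$, every descendant $z$ of $y$ satisfies $\limsup\|z-u_n\|\le\limsup\|y-u_n\|$. This gives the diameter bound. If the lower limit is finite, realize it along $r_n\to\infty$ and take $u_n=J_{r_n}y$ and $\xi_n=(y-u_n)/r_n$. $\square$

## 3. A PROXIMAL POINT SCHEME WITH RESTARTS

We first show that a long chain of resolvents which stays bounded must contain a short step. In the uniformly convex case, the use of (2.2) goes back to Bruck and Reich [5].

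**Lemma 2.** *Let $E$ be uniformly convex or uniformly smooth, and let $0<\varepsilon<1$. There is $N=N(E,\varepsilon)$ with the following property. If $A$ is accretive, $y_i=J_{s_i}y_{i-1}$ for $1\le i\le N$, $s_{i+1}\ge2s_i$ and $\operatorname{diam}\{y_0,\dots,y_N\}\le b$, then $\|y_i-y_{i-1}\|\le\varepsilon b$ for some $i$.*

*Proof.* By rescaling, assume $b=1$. Call $y_0,\dots,y_N$ a *chain of length $N$* if it satisfies the hypotheses for some $A$ and all its steps exceed $\varepsilon$. Consecutive terms of a chain form a subchain. Suppose that there are chains of every length.

*Step 1.* Given $L\ge1$ and $\eta>0$, we find $N$ such that every chain of length $N$ has a subchain $y_p,\dots,y_{p+L}$ with
$$d-\eta\le\|w-y_N\|\le d\quad\text{for }w\in[y_{i-1},y_i],\ p<i\le p+L,\tag{3.1}$$
where $d=\max_{p\le i\le p+L}\|y_i-y_N\|\in[\varepsilon/2,1]$.

Choose integers $G\geq1$ and $B$ with $2^{1-G}\le\eta/2$ and $B\ge4/\eta$, and put $N=BL+G$. Let $d_i=\|y_i-y_N\|$. The set $Ay_N$ contains a vector of norm at most $1/s_N$, so (2.2) gives
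$$d_i\le\|w-y_N\|+2^{i-N}\quad\text{for }w\in[y_{i-1},y_i].$$
In particular, the numbers $e_i=d_i-2^{i+1-N}$, $0\le i\le BL$, are nonincreasing and lie in $[-1,1]$. Hence $e_p-e_{p+L}\le\eta/2$ for some $p\le(B-1)L$. For $w$ as in (3.1) we have $\|w-y_N\|\ge e_{p+L}$, while $d\le e_p+\eta/2$. This proves (3.1).

*Step 2.* Let $E$ be uniformly convex. Take $L=1$ and let $w$ be the midpoint. Then (2.1) and (3.1) give $\eta\ge\varepsilon\delta(\varepsilon)/2$, which is false for small $\eta$.

*Step 3.* Let $E$ be uniformly smooth, and fix $L$ and $\theta>0$. In (3.1), let $f_i$ be a norm one functional that norms $\frac12(y_{i-1}+y_i)-y_N$. Its values at $y_{i-1}-y_N$ and $y_i-y_N$ are at least $d-2\eta$. Hence
$$\|(f_i+f_{i+1})/2\|\ge1-4\eta/\varepsilon.$$
Since $E^*$ is uniformly convex, we can choose $\eta\le\theta/4$ so small that $\|f_i-f_{i+1}\|\le\theta/(2L)$. Then $f_{p+1}(y_i-y_N)\ge d-\theta$ for $p\le i\le p+L$, so
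$$d-\theta\le\|w-y_N\|\le d\quad\text{for all }w\in\operatorname{co}\{y_p,\dots,y_{p+L}\}.\tag{3.2}$$

Since $L$ is arbitrary, (3.2) can be applied again inside the subchain, and so on. For any $M$ we obtain nested chains $\Gamma_M\supset\dots\supset\Gamma_1$, with last terms $v_M,\dots,v_1$, and numbers $c_j\in[\varepsilon/2,1]$ such that
$$c_j-\theta\le\|w-v_j\|\le c_j\quad\text{for }w\in\operatorname{co}\{v_1,\dots,v_{j-1}\},\ 2\le j\le M.$$

Take $\theta=1/n$, and $M$ so large that $n$ of the numbers $c_j$ lie within $1/n$ of each other. Keep the corresponding points, translate them into the unit ball, and let $n\to\infty$ along a free ultrafilter. In the ultrapower we get a sequence $\{v_j\}$ and $c>0$ with $\|w-v_j\|=c$ for all $w\in\operatorname{co}\{v_1,\dots,v_{j-1}\}$. Its closed convex hull has diameter $c$, and $\|w-v_j\|\to c$ for every $w$ in that hull. This contradicts normal structure of the ultrapower. $\square$

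We now define the scheme. Each iterate $x_n$ carries an integer *level* $k_n$. Put $x_0=x\in D$ and $k_0=0$. For $n,k\ge1$, let $a_{n,k}$ be the last of $x_0,\dots,x_{n-1}$ whose level is at most $k$. Set
$$k_n=\min\{k\ge1:\|a_{n,k}-J_{r_n}a_{n,k}\|>2^{-k}\},\qquad x_n=J_{r_n}a_{n,k_n}.\tag{3.3}$$
Since $a_{n,k}=x_{n-1}$ for large $k$, the minimum exists unless $0\in Ax_{n-1}$. If it does not exist, the scheme stops. Step $n$ requires at most $n$ evaluations of $J_{r_n}$ and no convex combinations. The levels are managed as in the finite injury method of recursion theory.

**Theorem 3.** *Let $E$ be uniformly convex or uniformly smooth, and let $A$ be an accretive operator satisfying (1.1). Let $x\in\overline{D(A)}$ and $r_{n+1}\ge2r_n>0$. Suppose that*
$$\liminf_{r\to\infty}\|x-J_rx\|\le b<\infty.$$
*Then $A^{-1}0\ne\emptyset$, and (3.3) either stops at a zero of $A$ or converges strongly to a zero of $A$.*

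*Moreover, for every $\varepsilon>0$ the indices can be divided into at most $M$ intervals, on each of which $\{x_n\}$ has diameter at most $\varepsilon$. The number $M$ depends only on $E$, $b$ and $\varepsilon$.*

*Proof.* We may assume $b\ge1$. All $x_n$ are descendants of $x$, so their diameter is at most $2b$ by Lemma 1. Put $N_k=N(E,2^{-k}/(2b))$.

Let $k\geq1$ and $k_p<k$. Let $n_1<n_2<\cdots$ be the indices of level $k$ that follow $p$ and precede the next index, if any, of level less than $k$. With $n_0=p$, (3.3) gives
$$x_{n_i}=J_{r_{n_i}}x_{n_{i-1}},\qquad\|x_{n_i}-x_{n_{i-1}}\|>2^{-k}.$$
By Lemma 2 there are fewer than $N_k$ such indices. By induction, at most $N_1\cdots N_k$ indices have level at most $k$.

Next let $k_p\le k$ and $n>p$, and suppose $k_l>k$ for $p<l\le n$. Then $a_{n,k}=x_p$. Since $k_n>k$, the point $u=J_{r_n}x_p$ satisfies
$$\|x_p-u\|\le2^{-k}.\tag{3.4}$$
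Thus $Au$ contains a vector of norm at most $2^{-k}/r_n$. The point $x_n$ is obtained from $x_p$ by applying some of the resolvents $J_{r_{p+1}},\dots,J_{r_n}$, each at most once. Repeated use of (2.2) gives
$$\|x_n-u\|\le\|x_p-u\|+\frac{2^{-k}}{r_n}\sum_{l\le n}r_l\le3\cdot2^{-k}.$$
Hence $\|x_n-x_p\|\le4\cdot2^{-k}$. The indices therefore split into at most $N_1\cdots N_k$ intervals, on each of which the diameter is at most $8\cdot2^{-k}$. This proves the last assertion.

If the scheme does not stop, it follows that $x_n\to v$ for some $v\in D$. Let $p$ be the last index of level at most $k$. Then (3.4) holds for all $n>p$, so $m(x_p)\le2^{-k}$ by Lemma 1. Thus $m(v)\le5\cdot2^{-k}$ for every $k$, and $0\in Av$. $\square$

## 4. EXISTENCE OF ZEROS

For existence alone, uniform convexity can be weakened. The successive reduction of $m$ below is modelled on the argument of Goebel and Kirk [8] for uniformly Lipschitzian mappings.

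**Theorem 4.** *Let $\varepsilon_0(E)<1$ and let $A$ be an accretive operator satisfying (1.1). If $\liminf_{r\to\infty}\|J_rx\|<\infty$ for some $x\in\overline{D(A)}$, then $A^{-1}0\neq\emptyset$.*

*Proof.* Choose $\theta<1$ with $\delta(\theta)>0$. Then choose $c>1$ with $c\theta<1$ and $q=c(1-\delta(\theta))<1$.

Let $y\in D$ with $0<m(y)<\infty$, and put $d=c\,m(y)$. Since $\theta d<m(y)$, Lemma 1 gives $r$ with $\|y-J_ry\|\ge\theta d$. Take $[u_n,\xi_n]\in A$ with $\xi_n\to0$ and $\limsup\|y-u_n\|<d$. By (2.2), both $y$ and $J_ry$ lie within $d$ of $u_n$ for large $n$. From (2.2) with $\lambda=1/2$ and (2.1),
$$m(J_ry)\le d(1-\delta(\theta))=q\,m(y).$$

Starting from $x$ and repeating this, we either reach a zero or obtain $y_n\in D$ with $m(y_n)\le q^nm(x)$ and $\|y_{n+1}-y_n\|\le2m(y_n)$. Then $y_n\to v\in D$ and $m(v)=0$. $\square$

**Corollary 5.** *Let $E$ be uniformly smooth or satisfy $\varepsilon_0(E)<1$. Let $A$ be an accretive operator satisfying (1.1), let $S(t)$ be the semigroup generated by $-A$, and let $x\in\overline{D(A)}$. The following are equivalent:*

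1. *$A^{-1}0\ne\emptyset$;*
2. *$\liminf_{r\to\infty}\|J_rx\|<\infty$;*
3. *the sequence (1.2) is bounded for some $\{r_n\}$ with $\sum r_n=\infty$;*
4. *$\{S(t)x\}_{t\ge0}$ is bounded.*

*Proof.* By nonexpansiveness, (1) implies the other conditions. Theorems 3 and 4 show that (2) implies (1).

Let $u=J_rx$ and let $\{x_n\}$ be given by (1.2). Accretivity, with parameter $rr_n/(r+r_n)$, gives the familiar inequality (see [10])
$$(r+r_n)\|x_{n+1}-u\|\le r\|x_n-u\|+r_n\|x_{n+1}-x\|.$$
If $\|x_n-x\|\le b$ for $n\le N$, summation yields
$$(\|x-u\|-2b)\sum_{n<N}r_n\le r\|x-u\|.$$
Hence (3) implies $\|x-J_rx\|\le2b$ for every $r$.

Under (4), take $b>\sup_t\|S(t)x-x\|$ and $r_n=t/N$. By [7], $\|x_n-x\|\le b$ for all $n\le N$ when $N$ is large. Letting $t\to\infty$ gives the same bound. $\square$

The constant $1$ in Theorem 4 is optimal. The norm in the next example is of the type introduced by Bynum [6].

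**Proposition 6.** *There are a space $E$ isomorphic to a Hilbert space, with $\varepsilon_0(E)=1$, and an accretive operator in $E$ which satisfies (1.1), has nonempty bounded domain and has no zero.*

*Proof.* On $L^2((0,\infty),d\omega/\omega)$, with its norm $|\cdot|$, put $\|f\|=\max\{|f^+|,|f^-|\}$. Let
$$u_t(\omega)=\min\{t/\omega,\ \omega/t\},\qquad A=\Big\{\Big[u_t,\frac{u_s-u_t}{t-s}\Big]:1\le s<t\Big\}.$$
Since $|u_t|=1$ and $u_t\rightharpoonup0$ as $t\to\infty$, we have $\overline{D(A)}=\{u_t:t\ge1\}$. Also $u_s\in(I+rA)u_{s+r}$, so (1.1) holds. Clearly $0\notin R(A)$.

Let $t<t'$, $\xi\in Au_t$, $\xi'\in Au_{t'}$ and $d=u_t-u_{t'}$. The measure preserving map $\omega\mapsto tt'/\omega$ exchanges $u_t$ and $u_{t'}$, so $\|d\|=|d^-|$. Where $d<0$ we have $\omega>t$, and hence $\xi(\omega)=-1/\omega$. Since $\partial_tu_t(\omega)\le1/\omega$, we have $\xi'(\omega)\ge-1/\omega$ everywhere. Therefore $(d+r(\xi-\xi'))^-\ge d^-$ for $r>0$, and $A$ is accretive.

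Finally, let $\|f_n\|,\|g_n\|\le1$ and $\|f_n+g_n\|\to2$. After changing signs, we may assume $|(f_n+g_n)^+|\to2$. Then $|f_n^++g_n^+|\to2$, so $|f_n^+-g_n^+|\to0$. Since $\|f_n^--g_n^-\|\le1$, we get $\varepsilon_0(E)\le1$. Equality follows from Theorem 4. $\square$

## 5. CONVERGENCE OF RESOLVENTS

Following Krivine and Maurey [11], $E$ is called *stable* if
$$\lim_{n,\mathcal U}\lim_{l,\mathcal V}\|x_n+y_l\|=\lim_{l,\mathcal V}\lim_{n,\mathcal U}\|x_n+y_l\|$$
for all bounded sequences and all ultrafilters $\mathcal U,\mathcal V$. They proved that $L^p$ is stable for $1\le p<\infty$. We show that stability of the space can replace convexity of the domain in Reich's theorem.

**Theorem 7.** *Let $E$ be uniformly smooth and stable, let $A$ be accretive, and let $x\in\bigcap_{r>0}R(I+rA)$. If $J_rx$ stays bounded as $r\to\infty$, then it converges strongly.*

*Proof.* By translation, assume $x=0$, and put $z_r=J_r0$. By (2.2),
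$$\|z_s-z_t\|\le\|(1-\lambda)z_s-z_t\|+\lambda s\|z_t\|/t,\qquad0\le\lambda\le1.\tag{5.1}$$
Let $s_n,t_l\to\infty$, fix a free ultrafilter $\mathcal U$, and consider the seminorm
$$F(\alpha,\beta)=\lim_{n,\mathcal U}\lim_{l,\mathcal U}\|\alpha z_{s_n}-\beta z_{t_l}\|.$$
Put $d=F(1,1)$. From (5.1), $d\le F(1-\lambda,1)$. Exchanging the limits and the roles of $s$ and $t$, we also get $d\le F(1,1-\lambda)$.

Suppose $d>0$. Uniform smoothness gives $F(1+\lambda,1)+F(1-\lambda,1)\le2d+o(\lambda)$. Hence $F(1+\lambda,1)\le d+o(\lambda)$, and similarly $F(1,1+\lambda)\le d+o(\lambda)$. By convexity,
$$(1+\lambda/2)d=F(1+\lambda/2,1+\lambda/2)\le d+o(\lambda),$$
which is impossible. So $d=0$.

Taking $t_n=s_n$, we see that every sequence $\{z_{s_n}\}$ has a convergent subsequence. Taking two convergent sequences, we see that their limits agree. $\square$

**Corollary 8.** *Let $E$ be a closed subspace of $L^p$, $1<p<\infty$. Let $A$ be an accretive operator satisfying (1.1) and the equivalent conditions of Corollary 5. Then the strong limit $Qx=\lim_{r\to\infty}J_rx$ exists for all $x\in\overline{D(A)}$. The mapping $Q$ is a nonexpansive retraction onto $A^{-1}0$, and $\langle x-Qx,J(Qx-u)\rangle\ge0$ for all $u\in A^{-1}0$.*

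*Proof.* The limit exists by Theorem 7. Since $(x-J_rx)/r\to0$, we have $m(Qx)=0$. The rest follows by letting $r\to\infty$ in $\|J_rx-J_ry\|\le\|x-y\|$ and in $\langle x-J_rx,J(J_rx-u)\rangle\ge0$. $\square$

## 6. COUNTEREXAMPLES NEAR HILBERT SPACE

We finally show that stability cannot be omitted from Theorem 7, and that the restarts cannot be omitted from Theorem 3.

**Theorem 9.** *Let $(Z,|\cdot|)$ be a separable infinite-dimensional Hilbert space and let $\varepsilon>0$. Each of the following holds for some uniformly convex and uniformly smooth norm with $(1-\varepsilon)|z|\le\|z\|\le(1+\varepsilon)|z|$.*

*(i) There are an operator $A$ and $x\in\overline{D(A)}$ such that $J_rx$ has no strong cluster point as $r\to\infty$.*

*(ii) For every $\{r_n\}\subset(0,\infty)$ with $\sum r_n=\infty$, there are an operator $A$ and $x\in\overline{D(A)}$ such that (1.2) does not converge weakly, and none of its weak cluster points is a zero.*

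*In both cases $A$ is accretive, satisfies (1.1), has bounded domain, and has $A^{-1}0=\{0\}$.*

We take $Z=H\oplus\mathbb R^2$, where $H=L^2(\mathbb R)$ is identified with $H\oplus\{0\}$, and we identify $Z^*$ with $Z$. The proof requires three lemmas. The first prescribes a duality mapping on a cone, by the convex envelope method of Azagra, Le Gruyer and Mudarra [2].

**Lemma 10.** *Let $S\subset H$ be a nonempty set closed under multiplication by real numbers, and let $0<\kappa<1/4$. Let $g:S\to\mathbb R^2$ be uniformly continuous on bounded sets, with $g(cd)=cg(d)$ for real $c$ and $|g(d)|\le\kappa|d|$. Then $Z$ has a uniformly convex and uniformly smooth norm such that*
$$\big|\|z\|^2-|z|^2\big|\le2\kappa|z|^2,\qquad|Jz-z|\le6\sqrt\kappa\,|z|,\qquad Jd=(d,g(d))\quad(d\in S).$$

*Proof.* For $z=(y,\lambda)$ and $d\in S$, define the affine functions
$$\ell_d(z)=(\lambda,g(d))+2\kappa(y,d)-\kappa|d|^2,$$
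and put $\ell=\sup_{d\in S}\ell_d$. Then $\ell$ is convex and $0\le\ell(z)\le2\kappa|z|^2$.

For each $\eta>0$ there is $C$ such that $|g(d')-g(d)|\le\eta+C|d'-d|$ whenever $d,d'\in S$ and $|d|=1$. With $s=|z-d|\ge|\lambda|$, it follows that
$$\ell_{d'}(z)-\ell_d(z)=(\lambda,g(d')-g(d))+2\kappa(y-d,d'-d)-\kappa|d'-d|^2\le\eta s+C_\eta s^2 .$$
Put $\Omega(s)=2\int_0^s\inf_{\eta>0}(\eta+C_\eta\sigma)\,d\sigma$. The integrand is concave and nondecreasing, and tends to $0$ at $0$. Hence $\Omega(|\cdot|)$ has a uniformly continuous gradient, and $\ell(z)\le\ell_d(z)+\Omega(|z-d|)$ for unit vectors $d\in S$.

Let $\psi$ be the infimum of $2\kappa|z|^2$ and all these majorants of $\ell$. Then
$$\psi(z+h)+\psi(z-h)-2\psi(z)\le o(|h|)\quad\text{uniformly in }z.$$
Let $\varphi(z)=\inf\sum\mu_i\psi(z_i)$, where the infimum is over finite convex combinations $z=\sum\mu_iz_i$. Translating all $z_i$ by $\pm h$ shows that $\varphi$ satisfies the same inequality. Moreover $\varphi$ is convex and even, and $\ell\le\varphi\le\psi$.

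Thus $F(z)=(\frac12-\kappa)|z|^2+\varphi(z)$ is even and strongly convex, has a uniformly continuous gradient, and satisfies $|F(z)-\frac12|z|^2|\le\kappa|z|^2$. The Minkowski functional of $\{F\le\frac12\}$ is therefore a uniformly convex and uniformly smooth norm with the first required estimate.

At a unit vector $d\in S$, the functions $\varphi$ and $\ell_d$ have the same value and gradient. So $F(d)=\frac12$ and $\nabla F(d)=(d,g(d))$, which gives the formula for $Jd$.

Finally, for $|z|=|v|=1$ and $s=\sqrt\kappa$,
$$s\langle v,Jz\rangle\le\tfrac12\|z+sv\|^2-\tfrac12\|z\|^2\le s(v,z)+6\kappa .$$
This gives the second estimate. $\square$

We use the Gaussian curve
$$\gamma_t(\omega)=(2/\pi)^{1/4}e^{-(\omega-t)^2},\qquad(\gamma_s,\gamma_t)=K(t-s),\qquad K(h)=e^{-h^2/2}.$$
Bauschke and Tung [4] used successive projections onto the rays through this curve to construct proximal sequences in $H$ that converge weakly but not strongly. The operator $A_0$ below has orbits of the same form.

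Let $S$ consist of all $d=\beta\gamma_t-\beta'\gamma_{t'}$ with $\beta,\beta'\ge0$. The $\gamma_t$ are linearly independent, so we may define
$$g_1(d)=\beta-\beta',\qquad g_2(d)=\operatorname{sgn}(t'-t)\min\{\beta,\beta'\}\,(1-K(t'-t)).$$
Let $g_3$ be the linear functional on $\operatorname{span}\{\gamma_t\}$ with $g_3(\gamma_t)=2+\sin t$.

**Lemma 11.** *On $S$, each $g_i$ is uniformly continuous on bounded sets, and satisfies $g_i(cd)=cg_i(d)$ and $|g_i(d)|\le C|d|$ for a constant $C$.*

*Proof.* Homogeneity is clear. For real $c_j$ and $t_j$, put $P(\tau)=\sum_{j=1}^4c_je^{i\tau t_j}$. The Turán–Nazarov inequality [12] states that
$$\sup_I|P|\le(C_0|I|/|F|)^3\sup_F|P|$$
for every interval $I$ and every $F\subset I$ of positive measure, where $C_0$ is absolute. Also $|\sum c_j\gamma_{t_j}|^2=(2\pi)^{-1/2}\int|P(\tau)|^2K(\tau)\,d\tau$. Together with Chebyshev's inequality, these give
$$\sup_{|\tau|\le3}|P(\tau)|\le C_1\Big|\sum_{j=1}^4c_j\gamma_{t_j}\Big|.\tag{6.1}$$
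Hence $g_1$ and $g_3$ are Lipschitz on $S$.

Let $\tau_j=1/\max\{1,|t_1-t_j|\}$. Expanding $\prod_{j=2}^4\sin\tau_j(t-t_j)$ in exponentials and using (6.1), we obtain
$$|c_1|\prod_{j=2}^4\min\{1,|t_1-t_j|\}\le8C_1\Big|\sum_{j=1}^4c_j\gamma_{t_j}\Big|.\tag{6.2}$$
Furthermore,
$$|d|^2=(\beta-\beta')^2+2\beta\beta'(1-K(t'-t))\ge2\max\{\beta,\beta'\}|g_2(d)|,\tag{6.3}$$
so $|g_2(d)|\le|d|$.

Let $d_n=\beta_n\gamma_{t_n}-\beta_n'\gamma_{t_n'}$ and $e_n$ be bounded sequences in $S$ with $d_n-e_n\to0$. To prove $g_2(d_n)-g_2(e_n)\to0$, we may assume, by symmetry and passage to subsequences, that $\inf|g_2(d_n)|>0$. By (6.3), $\beta_n$ and $\beta_n'$ are bounded, and so $\inf|t_n-t_n'|>0$.

Apply (6.2) to $d_n-e_n$. It shows that one of the two parameters of $e_n$ is $t_n+o(1)$ and the other is $t_n'+o(1)$. Pairs $\gamma_t,\gamma_{t'}$ with $|t-t'|$ bounded away from $0$ are uniformly linearly independent. Hence the coefficients of $e_n$ are $\beta_n+o(1)$ and $-\beta_n'+o(1)$, and the assertion follows. $\square$

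Let $c:[1,\infty)\to(0,1]$ be continuous and nonincreasing, and put
$$M(t)=t+2e^{t^2},\qquad\rho(t)=c(t)e^{-tM(t)},\qquad q(\sigma,h)=K(h)\int_0^he^{-\sigma\tau}d\tau .$$
For every real $h$, the function $q(\sigma,h)$ is nonincreasing in $\sigma$, and
$$K(\sigma)K(h)-K(\sigma+h)=\sigma K(\sigma)q(\sigma,h).\tag{6.4}$$
The set $D_0=\{\beta\gamma_t:0\le\beta\le1,\ t\ge1\}$ is closed, since $\gamma_t\rightharpoonup0$ as $t\to\infty$. Define
$$A_0=\Big\{\Big[\beta\gamma_t,\ \frac{\beta\rho(t)}{t-s}\Big(\frac{\gamma_s}{K(t-s)}-\gamma_t\Big)\Big]:0\le\beta\le1,\ 1\le s<t\Big\}.$$
We call a pair $[\beta\gamma_t,\xi]\in D_0\times Z$ *admissible* if
$$\langle\xi,J(\beta\gamma_t-\beta'\gamma_{t+h})\rangle\ge\beta\beta'\rho(t)\,q(M(t),h)\quad\text{for all }0\le\beta'\le1,\ h\ge1-t.\tag{6.5}$$

**Lemma 12.** *Let $Z$ carry its Hilbert norm or a norm given by Lemma 10 for this $S$. Every set of admissible pairs is accretive, and all pairs of $A_0$ are admissible. Moreover $\overline{D(A_0)}=D_0$, $A_0^{-1}0=\{0\}$, $|\xi|\le1$ on $R(A_0)$, and $A_0$ satisfies (1.1), with*
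$$J_r(\beta\gamma_s)=\beta K(t-s)\gamma_t,\quad\text{where } t-s=r\rho(t).\tag{6.6}$$

*Proof.* Let $t'=t+h\ge t\geq 1$. We have $-q(\sigma,-h)=e^{\sigma h}q(\sigma,h)$ and $\rho(t')e^{hM(t')}\le\rho(t)$. Therefore
$$\rho(t)q(M(t),h)+\rho(t')q(M(t'),-h)\ge0.$$
Adding the inequalities (6.5) for two admissible pairs now proves accretivity.

For a pair of $A_0$, (6.4) shows that the left side of (6.5) equals $\beta\beta'\rho(t)q(t-s,h)$. So the pair is admissible. Since $|\gamma_s-K(t-s)\gamma_t|\le t-s$, we have $|\xi|\le\rho(t)/K(t)\le1$. The equation $t-s=r\rho(t)$ has a unique solution $t>s$, and substitution gives (6.6). The remaining assertions are immediate. $\square$

*Proof of Theorem 9 (i).* Take $c\equiv1$, and take $\kappa<\varepsilon/2$ with $6\sqrt\kappa\le1/20$. Apply Lemma 10 to a small positive multiple of $(g_1,g_2)$. Then there are $a,b\in\{0\}\oplus\mathbb R^2$ such that
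$$\langle a,Jd\rangle=g_1(d),\qquad\langle b,Jd\rangle=g_2(d)\qquad(d\in S).$$
Choose $T\ge1$ with $|a|,|b|\le T/40$. For $0\le\tau\le2T$, put
$$y(\tau)=\gamma_1+\tau\gamma_0+\mu b+\alpha a,\qquad\mu=\min\{\tau/T,1\},\quad\alpha=\max\{\tau/T-1,0\}.$$
We extend $A_0$ so that the closure of its domain becomes the union of $D_0$ and this polygonal line.

*Step 1: new values on $D_0$.* For $y=y(\tau)$ with $\tau>0$, and for $t\ge1$, put
$$B(t)=\langle y,J\gamma_t\rangle=K(t-1)+\tau K(t)+\alpha,\qquad\beta=\min\{1,B(t)\},\qquad r_y(t)=\frac{-B'(t)}{\beta\rho(t)}.$$
Here $-B'(t)\ge(t-1+\tau)K(t)$. Thus $r_y$ is positive and continuous, and $r_y(t)\to\infty$. We claim that the pair
$$\big[\beta\gamma_t,\ (y-\beta\gamma_t)/r_y(t)\big]\tag{6.7}$$
is admissible.

Let $d=\beta\gamma_t-\beta'\gamma_{t+h}$ be as in (6.5). Since $\beta=B(t)$ or $\beta=1$, we get, using (6.4),
$$\begin{aligned}\langle y-\beta\gamma_t,Jd\rangle&=\beta(B(t)-\beta)+\beta'(\beta K(h)-B(t+h))+\mu g_2(d)\\&\ge\beta'(B(t)K(h)-B(t+h))+\mu g_2(d)\\&\ge-\beta'B'(t)\,q(t,h)+R,\end{aligned}$$
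where $R=\mu g_2(d)-\alpha\beta'(1-K(h))$.

If $h\ge0$, then $R\ge0$. Indeed, $\alpha>0$ implies $\mu=1$ and $\min\{\beta,\beta'\}\ge\beta\beta'\ge\alpha\beta'$.

If $h<0$, then $|h|\le t$ and $\alpha\le\mu\le\tau$. Hence
$$-R\le\mu\beta'h^2\le-\beta'B'(t)K(h)h^2e^{t^2}\le-\beta'B'(t)\big(q(t,h)-q(M(t),h)\big).$$
In both cases $\langle y-\beta\gamma_t,Jd\rangle\ge-\beta'B'(t)q(M(t),h)$, which proves the claim.

Also $|y-\beta\gamma_t|\le2(t-1+\tau)$. So the second entry $\xi$ of (6.7) satisfies $|\xi|\le2\rho(t)/K(t)\le2$.

*Step 2: values on the polygonal line.* For $i=1,2$, let $v_i$ be the positive multiple of $y(iT)-y((i-1)T)$ with $|v_i|=1$. Put $s_1=64$ and $s_2=256s_1$. Let $A$ consist of $A_0$, the pairs (6.7) with $t>1$, and all pairs
$$[y(\tau),\xi],\qquad\xi=\frac{y(\tau')-y(\tau)}r,\quad0\le\tau<\tau'\le2T,\quad r>0,\tag{6.8}$$
which satisfy the following conditions for $i=1,2$:

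- $\langle\xi,Jv_i\rangle\ge s_i$ if $(i-1)T<\tau\le iT$;
- $\langle\xi,Jv_i\rangle\le s_i$ if $(i-1)T\le\tau<iT$;
- $r\le r_{y(\tau')}(1)$ if $\tau=0$.

Then $\overline{D(A)}=D_0\cup y([0,2T])$ and $A^{-1}0=\{0\}$.

To check (1.1) at $y=y(\tau')$, $\tau'>0$, let $\tau$ decrease from $\tau'$ to $0$. Inside the $i$th segment, the permitted parameter is $r=\langle y-y(\tau),Jv_i\rangle/s_i$. It starts from $0$ and varies continuously on each segment. The parameters permitted at $\tau=T$ fill any gap between the two segments, and those permitted at $\tau=0$ fill any gap up to $r_y(1)$. The pairs (6.7) cover all $r>r_y(1)$. Hence (1.1) holds.

*Step 3: accretivity.* For $t=1$, the right side of (6.5) is nonnegative. By Step 1, the pairs (6.8) with $\tau=0$ are therefore admissible. So the restriction of $A$ to $D_0$ is accretive.

Consider the convex cone $V=\{z:(\gamma_0,z)\ge|z|/4\}$. It contains $\gamma_1-D_0$, because for $h\geq0$ and $0\le\beta\le1$,
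$$(\gamma_0,\gamma_1-\beta\gamma_{1+h})\ge K(1)(1-\beta e^{-h})\ge\tfrac14\big(1-\beta+\beta\min\{h,\sqrt2\}\big)\ge\tfrac14|\gamma_1-\beta\gamma_{1+h}|.$$
For $\tau'>\tau$, the unit direction of $y(\tau')-y(\tau)$ is within $1/20$ of $\gamma_0$. So these chords also lie in $V$. Since $|Jz-z|\le|z|/20$, every $\xi$ in (6.8) satisfies
$$\tfrac18|\xi||z|\le\langle\xi,Jz\rangle\le2|\xi||z|\qquad(z\in V).\tag{6.9}$$

Let $[u,\xi],[u',\xi']\in A$, where $u=y(\tau)$ with $\tau>0$, and $u'\in y([0,\tau))\cup D_0$. Then $u-u'\in V$.

If both points lie on the $i$th closed segment, then $u-u'$ is a positive multiple of $v_i$, and $\langle\xi,Jv_i\rangle\ge s_i\ge\langle\xi',Jv_i\rangle$, as required.

Otherwise there are two cases. If $\tau\le T$, then $u'\in D_0\setminus\{\gamma_1\}$, so $|\xi|\ge s_1/2$ and $|\xi'|\le2$. If $\tau>T$, then $|\xi|\ge s_2/2$ and $|\xi'|\le8s_1$. In both cases $|\xi|\ge16|\xi'|$, and (6.9) gives
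$$\langle\xi-\xi',J(u-u')\rangle\ge\big(\tfrac18|\xi|-2|\xi'|\big)|u-u'|\ge0.$$
Thus $A$ is accretive.

Finally, take $x=y(2T)$. Then $\alpha=1$, so $\beta=1$ in (6.7). For $r>r_x(1)$ we have $J_rx=\gamma_t$, where $r_x(t)=r$, and $t\to\infty$ as $r\to\infty$. Since $|\gamma_t|=1$ and $\gamma_t\rightharpoonup0$, there is no strong cluster point. $\square$

*Proof of Theorem 9 (ii).* Apply Lemma 10 to $g=(\nu g_3,0)$, with $\nu>0$ and $\kappa$ small, and give $Z$ the dual of the resulting norm. This norm is uniformly convex and uniformly smooth, and its duality mapping is the inverse of the one in Lemma 10. So the linear map $u\mapsto u^\sharp=(u,g(u))$, defined on $\operatorname{span}\{\gamma_t\}$, satisfies $Jd^\sharp=d$ for $d\in S$.

Put $A=\{[u^\sharp,\xi^\sharp]:[u,\xi]\in A_0\}$. By Lemma 12 for the Hilbert norm,
$$\langle\xi^\sharp-\xi'^\sharp,J(u^\sharp-u'^\sharp)\rangle=(\xi-\xi',u-u')\ge0.$$
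Thus $A$ is accretive. Also $\overline{D(A)}=D_0^\sharp$ is bounded, $A^{-1}0=\{0\}$, and (1.1) follows from (6.6).

We choose $c$ inductively, starting with $t_0=1$ and $c(1)=1$. Given $c$ on $[1,t_n]$, let $h>0$ solve
$$h=r_nc(t_n)e^{-(t_n+h)M(t_n+h)}.$$
Put $h_n=\min\{h,e^{-t_n}\}$ and $t_{n+1}=t_n+h_n$. Define $c(t_{n+1})\le c(t_n)$ by $h_n=r_n\rho(t_{n+1})$, and interpolate linearly.

If $\{t_n\}$ were bounded, then $h_n<e^{-t_n}$ for large $n$, so $c(t_n)$ would eventually be constant. This would give $\sum r_n<\infty$. Hence $t_n\to\infty$, $h_n\to0$, and
$$\sum h_n^2\le\sum h_ne^{-t_n}\le e\int_1^\infty e^{-t}dt<\infty.$$

By (6.6), the sequence (1.2) starting at $x=\gamma_1^\sharp$ is $x_n=\beta_n\gamma_{t_n}^\sharp$, where
$$\beta_n=\exp\Big(-\frac12\sum_{l<n}h_l^2\Big)\downarrow\beta>0.$$
The first $\mathbb R^2$-coordinate of $x_n$ is $\nu\beta_n(2+\sin t_n)$, and its set of cluster points is $[\nu\beta,3\nu\beta]$. Therefore $\{x_n\}$ does not converge weakly, and $0$ is not a weak cluster point. $\square$
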